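\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rf}{\mathrm{rf}}
\allowdisplaybreaks

\title{\bf Leaf Overlap Governs the Risk of Random Forests\\ with Exogenous Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mei, Fan and Lv expanded the mean squared error (MSE) of forests whose partitions are independent of the training data. Their remainder bound depends on leaf sizes alone and can exceed the MSE by a power of the sample size. We give an expansion to all orders and determine the order of every remainder. For any such partitioning rule, number of trees and leaf size, the terms from the $R$th onward are bounded by the $R$th moment of the overlap of two leaves. A lower bound matches this up to $O(n^{-R})$. We deduce a necessary and sufficient condition for consistency with no assumption on leaf sizes, and show that a forest is consistent exactly when a single tree is, provided that empty leaves are rare or the regression function does not vanish. For population CART in the sparse linear model with uniform features, we find the exact convergence exponents of trees and forests, in both fixed and growing dimension. Outside critical parameter values we also find the logarithmic factors.
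\end{abstract}

\section{Introduction}

A random forest \cite{Breiman} averages many randomized trees, and one would like to know how much the averaging gains. Mei, Fan and Lv \cite{MFL}, henceforth MFL, studied this question for partitions driven by exogenous randomness, that is, randomness independent of the training sample. Their main result (Theorem 3 there) writes the MSE as four explicit terms plus a remainder. From their expansion they derive consistency criteria (Theorem 4) and a conservative rate for population CART in sparse linear models (Theorems 1 and 2).

If a leaf holds $m$ observations on average, their remainder bound for a forest is of order $m^{-3/2}$, however different the trees are. The variance of a diverse forest can be far smaller than that. The expansion therefore loses its force where averaging helps most.

We remove this limitation. The relevant quantity is the overlap $\omega\in[0,1]$ of the two leaves in which two trees place the test point. Our general results, in Section \ref{sec:general}, are as follows. i) The MSE is the squared bias plus a sum of explicit nonnegative terms, and the tail of this sum from the $R$th term has order $\E\omega^R$, up to $O(n^{-R})$. Apart from the effect of empty leaves, the remainder of MFL is the case $R=2$. This is our main result, Theorem \ref{thm:main}. ii) Consistency can be characterized with no condition on leaf sizes. iii) Under the leaf-size hypothesis of MFL, their criteria for trees and for forests are equivalent. The possibility they raise, that forests are consistent under weaker conditions, does not occur under that hypothesis.

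Averaging does improve rates, as Section \ref{sec:cart} shows for population CART with uniform features. iv) We find the order of the MSE at every depth. It has a phase transition in the feature subsampling rate. v) Whenever noise features can be split, the optimally tuned forest is polynomially faster than the optimally tuned tree with the same subsampling rate. vi) Many noise features reduce the variance of the forest exponentially in the depth. The best depth can then leave only about $\log n$ observations per leaf, a regime that the earlier expansion cannot reach.

\subsection{Related literature}

The first relevant line of work concerns purely random forests. Biau \cite{Biau} and Klusowski \cite{Klu} bound the variance of centered forests through the expected intersection of two leaves. The factor $\lambda_1(2)^{2l}$ and the logarithmic variance gain below have counterparts in \cite{Klu}. Arlot and Genuer \cite{AG} showed for several models that forests have bias of smaller order than trees. Arnould, Boyer and Scornet \cite{ABS} showed that empty leaves make deep centered forests inconsistent. It is classical that consistent trees give a consistent forest \cite{BDL}; we study the converse.

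The Hoeffding decomposition \cite{Hoe,ES} is a standard tool for subsampled forests \cite{MH,WA}. The closest use of it is by Neumeyer, Rabe and Trabs \cite[Theorem 3.4]{NRT}. Their upper bound for centered forests contains the expected overlap and a further term of order at least $m^{-2}$. We compute every Hoeffding component for arbitrary partitions. We control the tail by the higher-order Efron--Stein device of \cite{Hou,BH}.

The second line concerns population CART. Mei, Fan, Leng and Lv \cite{MFLL} view it as an allocation rule for shifted split counts. They prove that it equalizes the informative counts when there are more candidate features than informative ones, and our Lemma \ref{lem:balance} is a version of that result. They also derive model-specific rates. We have not compared those with ours formula by formula, and we claim no priority for the factor $\lambda_s$ below, which is what equal allocation predicts. Theorem \ref{thm:cart} shows when that prediction is right and what replaces it otherwise. Soonaye, Pinot and Scornet \cite{SPS} use the same Markov chain to study tree complexity and variable importance. The chain is a balanced allocation process in the spirit of \cite{ABKU,PTW}. We analyze it with a potential obtained by the smoothing technique of \cite{Nes}.

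\section{Ensembles of partitioning estimators}\label{sec:setup}

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $n\ge2$ and
\[
Y=\mu(X)+\varepsilon,\qquad \E(\varepsilon\mid X)=0,\qquad \E(\varepsilon^2\mid X)=\sigma^2(X).
\]
The law $\nu$ of $X$ is arbitrary, and $\|\cdot\|$ is the norm of $L^2(\nu)$. We write $[r]=\{1,\dots,r\}$. The relation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

\subsection{Trees and forests}

For a set $A$, let $\widehat\mu_A$ be the average of the $Y_i$ with $X_i\in A$, or $0$ if there are none. Let $P(\Theta)$ be a random finite partition, with $\Theta$ independent of the data, and let $P_x(\Theta)$ be its cell (leaf) containing $x$. The forest with $B$ trees predicts $B^{-1}\sum_{b\le B}\widehat\mu_{P_x(\Theta_b)}$ at $x$, where the $\Theta_b$ are independent copies of $\Theta$. For $B=\infty$ it predicts $\E_\Theta\widehat\mu_{P_x(\Theta)}$.

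Let $\MSE_B$ be the expected squared distance between this prediction and $\mu$ at an independent test point $X$. Expanding the square gives the familiar identity
\begin{equation}\label{eq:B}
\MSE_B=B^{-1}\MSE_1+(1-B^{-1})\MSE_\infty .
\end{equation}

\subsection{The overlap of two leaves}

Let $\Theta'$ equal $\Theta$ with probability $1/B$ and be an independent copy otherwise. This amounts to drawing two trees of the forest with replacement. Put $A=P_X(\Theta)$ and $A'=P_X(\Theta')$, and let $\E_B$ denote expectation over $(X,\Theta,\Theta')$. To the leaf $A$ we attach
\[
p=\nu(A),\qquad a=\frac1p\int_A\mu\,d\nu,\qquad \delta=(1-p)^n,\qquad \phi=\frac{1-\delta}{np}.
\]
Thus $\delta$ is the probability that the leaf is empty. Primes refer to $A'$, and $p_0=\nu(A\cap A')$. Note that
\begin{equation}\label{eq:phi}
(1-e^{-1})\min\{1,(np)^{-1}\}\le\phi\le\min\{1,(np)^{-1}\}.
\end{equation}

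\begin{definition}[Overlap]
The overlap of $A$ and $A'$, and its moments, are
\[
\omega=np_0\phi\phi'=(1-\delta)(1-\delta')\frac{p_0}{npp'},\qquad \Omega_r=\E_B\,\omega^r .
\]
\end{definition}

Always $0\le\omega\le\phi\le1$. Without the factors $1-\delta$ and $1-\delta'$, the number $n\Omega_1$ would be the expected cross-partition covariance of MFL.

\section{Exact rates for CART random forests}\label{sec:cart}

Consider the model of Theorem 2 of MFL. The vector $X$ is uniform on $[0,1]^d$, the noise variance is a constant $\sigma_0^2>0$, and $\mu(x)=\sum_{j\le s}\beta_jx_j$. The number $s\le d$ and the coefficients $\beta_j\ne0$ are fixed.

Each node draws a uniform subset $\Xi\subset[d]$ of size $k=\lceil\gamma d\rceil$. Let $J_{tj}$ count the splits on coordinate $j$ among the first $t$ splits above the test point. Population CART next chooses a $j\in\Xi\cap[s]$ that maximizes $\beta_j^24^{-J_{tj}}$, breaking ties at random. If $\Xi\cap[s]$ is empty, it chooses $j$ uniformly from $\Xi$. All cuts are at midpoints, and the tree stops at depth $l$.

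We treat two regimes. In each, $q_r$ is the probability, or its limit, that $\Xi$ misses $r$ given coordinates.
\begin{itemize}
\item[(I)] The numbers $d$ and $k\ge2$ are fixed, and $q_r=\binom{d-r}{k}/\binom dk$.
\item[(II)] The rate $\gamma\in(0,1)$ is fixed, $d=d_n\ge(\log_2n)^2$, and $q_r=(1-\gamma)^r$.
\end{itemize}
The omitted case $k=1$ is the centered forest. Define
\begin{gather*}
\lambda_r(\theta)=q_r+(1-q_r)\theta^{-1/r},\qquad \lambda(\theta)=\max\{\lambda_1(\theta),\lambda_s(\theta)\},\\
\lambda_\tr=\lambda(4),\qquad \lambda_\rf=\lambda(2)^2,\qquad \kappa=\{q_s+(1-q_s)\sqrt2\}^2 .
\end{gather*}
Call the parameters \emph{critical} if $s\ge2$ and $\lambda_1(\theta)=\lambda_s(\theta)$ for $\theta=2$ or $\theta=4$. In regime (I) the $q_r$ are rational, so this requires $s=2$ and $\theta=4$, and then $d=2k-1$. Let $q_*=q_1$ if $\lambda_1(2)>\lambda_s(2)$, and $q_*=q_s$ otherwise. Constants in this section depend only on the fixed parameters, and $n$ is large.

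\begin{theorem}\label{thm:cart}
For noncritical parameters, uniformly in $1\le l\le\log_2n$,
\[
\MSE_1\asymp\lambda_\tr^l+\frac{2^l}{n},\qquad
\MSE_\infty\asymp
\underbrace{\frac{\lambda_\rf^l}{\sqrt{1+lq_*}}}_{\text{approximation}}
+\underbrace{\frac{\Gamma_l}{n}}_{\text{variance}}
+\underbrace{(1-2^{-l})^{2n}}_{\text{empty leaves}},
\]
where $\Gamma_l=2^l(1+lq_s)^{-(d-s)/2}$ in regime (I) and $\Gamma_l=\kappa^ll^{-1/2}$ in regime (II). For critical parameters the same holds with an extra factor $e^{o(l)}$ on the first term of each upper bound. For $l>\log_2n$ both errors are bounded away from zero.
\end{theorem}

By \eqref{eq:B}, this gives the order of the MSE for every number of trees. We next optimize the depth.

\begin{theorem}\label{thm:rates}
For noncritical parameters, $\inf_l\MSE_1\asymp n^{-\alpha_\tr}$ with $\alpha_\tr=\log(1/\lambda_\tr)/\log(2/\lambda_\tr)$. If also $q_s>0$, then $\inf_l\MSE_\infty\asymp n^{-\alpha_\rf}(\log n)^{\zeta}$, where
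\begin{center}
\begin{tabular}{lcc}
\toprule
&$\alpha_\rf$&$\zeta$\\
\midrule
(I)&$\log(1/\lambda_\rf)/\log(2/\lambda_\rf)$&$-\{1+(d-s-1)\alpha_\rf\}/2$\\
(II), $\kappa>2\lambda_\rf$&$\log(1/\lambda_\rf)/\log(\kappa/\lambda_\rf)$&$-1/2$\\
(II), $\kappa\le2\lambda_\rf$&$\log_2(1/\lambda_\rf)$&$\alpha_\rf-1/2$\\
\bottomrule
\end{tabular}
\end{center}
For critical parameters these rates hold up to factors $n^{o(1)}$. Whenever $q_s>0$,
\begin{equation}\label{eq:order}
\alpha_\tr<\alpha_\rf<\frac{2}{s+2}.
\end{equation}
\end{theorem}

Both theorems rest on Theorem \ref{thm:main} below and are proved in Section \ref{sec:proofs}.

\begin{remark}
The two branches of $\lambda$ describe different sources of bias. When $\lambda_s$ is larger, the bias comes from leaves in which all informative coordinates have been split about equally often. When $\lambda_1$ is larger, it comes from rare leaves in which one coordinate has seldom been offered. The second case occurs for small $\gamma$ when $s\ge2$, even though typical leaves are balanced.
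\end{remark}

\begin{remark}
MFL bound both errors by a multiple of $(1-\frac34\gamma q_s)^l+2^l/n$. For $s=5$ in regime (II), the exponents of $1/n$ at the best depth are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\gamma$&$1/10$&$1/5$&$1/3$&$1/2$\\
\midrule
bound of MFL&0.061&0.068&0.046&0.017\\
tree, exact&0.101&0.190&0.254&0.278\\
forest, exact&0.148&0.263&0.280&0.284\\
\bottomrule
\end{tabular}
\end{center}
A single tree with $\gamma=1$ has exponent $2/(s+2)\approx0.286$. By \eqref{eq:order}, averaging recovers part of the loss caused by splits on noise features, but never all of it.
\end{remark}

\begin{remark}
In the last row of Theorem \ref{thm:rates}, the rate is attained with $2^l\asymp n/\log n$. At that depth a tree has MSE of order $1/\log n$, and the remainder bound of MFL has order $(\log n)^{-3/2}$. The MSE of the forest is polynomially small.
\end{remark}

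\section{General results for arbitrary partitioning rules}\label{sec:general}

We return to the setting of Section \ref{sec:setup}.

\begin{assumption}[Moments]\label{as:1}
We have $\mu^2+\sigma^2\le M^2$ and $\sigma^2\ge\sigma_*^2>0$.
\end{assumption}

\begin{assumption}[Partitions]\label{as:2}
All cells have positive probability, and $I\{z\in P_x(\Theta)\}$ is jointly measurable in $(x,z,\Theta)$.
\end{assumption}

In our notation the four leading terms of MFL add up to
\[
L_B=\E_B\big[(\mu(X)-a)(\mu(X)-a')\big]+\E_B\frac{Q}{npp'},\qquad
Q=\int_{A\cap A'}\{\sigma^2+(\mu-a)(\mu-a')\}\,d\nu .
\]
Their Theorem 3 bounds $|\MSE_B-L_B|$ by a multiple of
\begin{equation}\label{eq:old}
\E\delta+\frac{B-1}{B}\,\E\frac{1}{np\,(1+(n-1)p)^{1/2}}+\E\frac{1}{np\,(1+(n-1)p)} .
\end{equation}

To state the full expansion, define the squared bias
\[
b_B=\E_B\big[\{\mu(X)-(1-\delta)a\}\{\mu(X)-(1-\delta')a'\}\big].
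\]
Put $D=p_0-pp'$, $U=\int_{A\cap A'}(\mu-a)\,d\nu$ and $U'=\int_{A\cap A'}(\mu-a')\,d\nu$. For $r\in[n]$ let
\begin{gather*}
\phi_r=\int_0^1u^{r-1}(1-up)^{n-r}\,du,\qquad \psi_r=a(1-p)^{n-r},\\
G_r=\psi_r\psi_r'D^r+rD^{r-1}(\phi_r\phi_r'Q+\phi_r\psi_r'U+\psi_r\phi_r'U')+r(r-1)\phi_r\phi_r'UU'D^{r-2},
\end{gather*}
and $V_r=\binom nr\E_BG_r$. Here $0^0=1$, $\phi_1=\phi$, and the last term of $G_r$ is absent when $r=1$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $1\le B\le\infty$.
\begin{enumerate}
\item[(a)] Every $V_r$ is nonnegative, $V_1\ge\sigma_*^2\Omega_1$, and $\MSE_B=b_B+\sum_{r=1}^nV_r$.
\item[(b)] For $1\le R\le n/2$, the remainder $\mathcal R_R=\sum_{r\ge R}V_r$ satisfies
\begin{equation}\label{eq:main}
\sigma_*^2\,(c_R\Omega_R-C_Rn^{-R})\le V_R\le\mathcal R_R\le C_RM^2\,\Omega_R,
\end{equation}
where $c_R,C_R>0$ depend only on $R$.
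\item[(c)] The remainder in the expansion of MFL satisfies
\[
|\MSE_B-L_B-\mathcal R_2|\le9M^2\,\E\Big[(1-p)^{n-1}\Big(1+\frac1{np}\Big)\Big].
\]
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} follows from a local version proved in Section \ref{sec:local}. Parts (a) and (b) give, for every partitioning rule and with constants depending only on $M$ and $\sigma_*$,
\begin{equation}\label{eq:equiv}
\MSE_B\asymp b_B+\Omega_1 .
\end{equation}

\begin{remark}
Since $\Omega_R\ge\Omega_1^R$, we have $\mathcal R_R\asymp\Omega_R$ as soon as the effective number of cells $n\Omega_1$ exceeds a constant depending on $R$. The upper bound is therefore attained by every such rule. Truncating after $V_1$ gives relative error $O(\Omega_2/\Omega_1)$, whatever the leaf sizes.
\end{remark}

\begin{remark}
By \eqref{eq:phi} and $\omega\le\phi$, both $\Omega_2$ and the expectation in (c) are at most a universal multiple of the last term of \eqref{eq:old}. So the middle term of \eqref{eq:old}, which dominates for large leaves, can always be deleted.

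Suppose further that $np\ge m\ge1$ for all cells. Then $\Omega_2\le\Omega_1/m$. Also $L_B\ge\sigma_*^2\Omega_1$, because the two contributions of $\mu$ to $L_B$ are expected squares. Hence
\[
|\MSE_B-L_B|\lesssim L_B/m+e^{-m}.
\]
The additive error $m^{-3/2}$ has become a relative error $1/m$, plus an exponentially small term. This applies with $m=n2^{-l}$ to both the binary and the uniform CART expansions of MFL.
\end{remark}

We turn to consistency. The rule, the number of trees and the law of $(X,Y)$ may now depend on $n$, with $M$ and $\sigma_*$ fixed. Define the single-tree quantity
\[
\tau_n=\E(\mu(X)-a)^2+\E(a^2\delta).
\]

\begin{theorem}\label{thm:cons}
Under Assumptions \ref{as:1} and \ref{as:2},
\begin{equation}\label{eq:square}
b_\infty\le b_B\le b_1\le\tau_n\le\|\mu\|\sqrt{b_\infty},
\end{equation}
and $\MSE_B\to0$ if and only if $\tau_n\to0$ and $\Omega_1\to0$.

Suppose in addition that either $\E\delta\to0$, or the law of $(X,Y)$ is fixed and $\mu(X)\ne0$ almost surely. Then, for every sequence $B=B_n\in\{1,2,\dots,\infty\}$,
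\[
\MSE_B\to0\iff\MSE_1\to0\iff\tau_n\to0 .
\]
\end{theorem}

Theorem 4 of MFL assumes $np\to\infty$ almost surely, which gives $\E\delta\to0$. Its two criteria are therefore equivalent. More precisely, \eqref{eq:square} says that averaging can at best square the normalized squared bias $b_1/\|\mu\|^2$.

The additional hypothesis cannot be dropped. Let $\mu=0$, let $X$ be uniform on $[0,1]^2$, and put $l=\lfloor\log_2n\rfloor$. Take the grid of $2^i\times2^{l-i}$ equal cells, with $i$ uniform on $\{0,\dots,l\}$. Then $\omega\asymp2^{-|i-i'|}$, so \eqref{eq:equiv} gives $\MSE_1\asymp1$ and $\MSE_\infty\asymp1/\log n$.

\newpage
\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{theorem}{0}\renewcommand{\thetheorem}{A.\arabic{theorem}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Local expansion for a mixture of leaf averages}\label{sec:local}

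\subsection{Statement}

Let $\Lambda$ be a probability distribution on a jointly measurable family of sets of positive $\nu$-measure, and put $F=\int\widehat\mu_A\,\Lambda(dA)$. Write $\E_\Lambda$ for expectation over independent $A,A'\sim\Lambda$. Set $V_r(\Lambda)=\binom nr\E_\Lambda G_r$ and $\Omega_r(\Lambda)=\E_\Lambda\omega^r$.

\begin{theorem}\label{thm:local}
Under Assumption \ref{as:1}, $\E F=\E_\Lambda[(1-\delta)a]$ and $\mathrm{Var}(F)=\sum_{r=1}^nV_r(\Lambda)$. Moreover $V_r(\Lambda)\ge0$, $V_1(\Lambda)\ge\sigma_*^2\Omega_1(\Lambda)$, and \eqref{eq:main} holds for these quantities when $R\le n/2$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:local}}

By \eqref{eq:phi}, for $j\ge1$ and $R\le n/2$,
\begin{equation}\label{eq:int}
\int_0^1u^{j-1}(1-up)^{n-R}\,du\le\int_0^1u^{j-1}e^{-unp/2}\,du\le C_j\phi^j .
\end{equation}
For $u\le\phi/2$ we have $(1-up)^{n-R}\ge1-nup\ge1/2$. Hence
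\begin{equation}\label{eq:phiR}
c_R\phi^R\le\phi_R\le C_R\phi^R .
\end{equation}

\subsubsection*{The orthogonal expansion}

The variables $\eta_i=I_A(X_i)-p$ and $\xi_i=(Y_i-a)I_A(X_i)$ are centered. We have the identity
\[
\widehat\mu_A=a\Big\{1-\prod_{j}(1-p-\eta_j)\Big\}+\sum_i\xi_i\int_0^1\prod_{j\ne i}(1-up-u\eta_j)\,du .
\]
Indeed, the first product is the indicator that $A$ holds no observation. If $X_i\in A$ and $A$ holds $N$ observations, the integral equals $\int_0^1(1-u)^{N-1}du=1/N$.

Multiplying out gives $\widehat\mu_A=(1-\delta)a+\sum_{\varnothing\ne S\subset[n]}g_{A,S}$, where for $|S|=r$
\begin{equation}\label{eq:g}
g_{A,S}=(-1)^{r-1}\Big\{\psi_r\prod_{j\in S}\eta_j+\phi_r\sum_{i\in S}\xi_i\prod_{j\in S\setminus\{i\}}\eta_j\Big\}.
\end{equation}
Let $F_S=\int g_{A,S}\,\Lambda(dA)$. It depends only on $(Z_i)_{i\in S}$ and has mean zero in each of these variables, so the $F_S$ are orthogonal. We have $\E\eta_i\eta_i'=D$, $\E\xi_i\xi_i'=Q$, $\E\xi_i\eta_i'=U$ and $\E\eta_i\xi_i'=U'$. Thus $\E[g_{A,S}\,g_{A',S}]=G_r$, and $\sum_{|S|=r}\E F_S^2=V_r(\Lambda)$. This proves the two identities and $V_r(\Lambda)\ge0$.

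\subsubsection*{The upper bound}

Let $\E_i$ integrate out $Z_i$. The operator $\Pi=\prod_{i\le R}(\mathrm{Id}-\E_i)$ is an orthogonal projection, and $\Pi F=\sum_{S\supset[R]}F_S$. By symmetry,
\[
\sum_{r\ge R}V_r(\Lambda)\le\sum_{r\ge R}\binom rRV_r(\Lambda)=\binom nR\E(\Pi F)^2 .
\]
For $S\subset[R]$, let $F^{(S)}$ be the estimator computed from the observations with indices in $S\cup\{R+1,\dots,n\}$. Put $\Delta F=\sum_{S\subset[R]}(-1)^{R-|S|}F^{(S)}$. The projection $\Pi$ annihilates $F^{(S)}$ unless $S=[R]$. Hence $\Pi F=\Pi\Delta F$, and
\begin{equation}\label{eq:ES}
\sum_{r\ge R}V_r(\Lambda)\le\binom nR\E(\Delta F)^2=\binom nR\E_\Lambda\E[\Delta\widehat\mu_A\,\Delta\widehat\mu_{A'}].
\end{equation}

We compute $\Delta\widehat\mu_A$. If $X_i\notin A$ for some $i\le R$, its terms cancel in pairs. Otherwise, let $N$ count the $i>R$ with $X_i\in A$, and let $\bar Y$ be the average of their responses, with $\bar Y=0$ if $N=0$. Writing each nonzero denominator through $1/(N+|S|)=\int_0^1t^{N+|S|-1}dt$ and summing over $S$ gives
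\begin{align*}
\Delta\widehat\mu_A&=N\bar Y\int_0^1t^{N-1}(t-1)^R\,dt+\sum_{i\le R}Y_i\int_0^1t^N(t-1)^{R-1}\,dt\\
&=(-1)^{R-1}\binom{N+R}{R}^{-1}\Big(\frac1R\sum_{i\le R}Y_i-\bar Y\Big).
\end{align*}
The first term on the first line is absent when $N=0$.

Given all covariates, the last bracket has second moment at most $4M^2$. The product $\Delta\widehat\mu_A\Delta\widehat\mu_{A'}$ vanishes unless $X_1,\dots,X_R\in A\cap A'$. This event has probability $p_0^R$ and is independent of $(N,N')$. Two applications of the Cauchy--Schwarz inequality give
\[
\E[\Delta\widehat\mu_A\,\Delta\widehat\mu_{A'}]\le4M^2p_0^R\Big\{\E\binom{N+R}{R}^{-2}\;\E\binom{N'+R}{R}^{-2}\Big\}^{1/2}.
\]
Since $\binom{N+j}{j}=\prod_{i\le j}(1+N/i)$,
\[
\binom{N+R}{R}^{-2}\le\binom{N+2R}{2R}^{-1}=2R\int_0^1u^{2R-1}(1-u)^N\,du .
\]
As $N\sim\Bin(n-R,p)$, the expectation of the right side is at most $C_R\phi^{2R}$ by \eqref{eq:int}. So \eqref{eq:ES} is at most $C_RM^2\E_\Lambda(np_0\phi\phi')^R=C_RM^2\Omega_R(\Lambda)$.

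\subsubsection*{The lower bound}

Given the covariates, $F_{[R]}$ is affine in the independent centered errors $\varepsilon_1,\dots,\varepsilon_R$. By \eqref{eq:g}, the coefficient of $\varepsilon_i$ is
\[
(-1)^{R-1}\int\phi_R\,I_A(X_i)\prod_{j\in[R]\setminus\{i\}}\eta_j\;\Lambda(dA).
\]
Its second moment is $\E_\Lambda[\phi_R\phi_R'p_0D^{R-1}]$. Therefore
\[
V_R(\Lambda)\ge\sigma_*^2R\binom nR\E_\Lambda[\phi_R\phi_R'p_0D^{R-1}]=\sigma_*^2\,\E_\Lambda[W\omega(\omega-\omega_0)^{R-1}],
\]
where
\[
W=R\binom nR\frac{\phi_R\phi_R'}{(n\phi\phi')^R},\qquad \omega_0=npp'\phi\phi'\in[0,1/n].
\]
For $R=1$ we have $W=1$, which gives $V_1(\Lambda)\ge\sigma_*^2\Omega_1(\Lambda)$. In general $c_R\le W\le C_R$ by \eqref{eq:phiR}. If $\omega\ge2/n$, the integrand is at least $c_R\omega^R$. If $\omega<2/n$, both $\omega^R$ and the absolute value of the integrand are at most $C_Rn^{-R}$. In either case the integrand is at least $c_R\omega^R-C_Rn^{-R}$, after adjusting the constants. \qed

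\section{Proofs of Theorems \ref{thm:cart}--\ref{thm:cons}}\label{sec:proofs}

The proofs of Theorems \ref{thm:main} and \ref{thm:cons} use only Section \ref{sec:local}. The proof of Theorem \ref{thm:cart} uses \eqref{eq:equiv} and the lemmas of Section \ref{sec:lemmas}.

\subsection{Proof of Theorem \ref{thm:cart}}

In regime (II), the true probability of missing $r\le s$ given coordinates is $\prod_{i=0}^{r-1}\frac{d-k-i}{d-i}=(1-\gamma)^r+O(1/d)$. Here and in Section \ref{sec:lemmas} we argue with the true probabilities. Every strict inequality that we use holds for their limits, so all constants are uniform for large $n$. The limits can be substituted at the end, because $(1+O(1/d))^l\asymp1$.

We use binomial tilting repeatedly. If $T\sim\Bin(u,1-q_r)$ and $z>0$ is fixed, then
\begin{equation}\label{eq:tilt}
\begin{gathered}
z^t\,\P(T=t)=\{q_r+(1-q_r)z\}^u\,\P(\widetilde T=t),\\
\max_t\P(\widetilde T=t)\asymp\sum_t\P(\widetilde T=t)^2\asymp(1+uq_r)^{-1/2}.
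\end{gathered}
\end{equation}
Here $\widetilde T$ is binomial with variance of order $uq_r$. The upper estimates follow from Stirling's formula. The lower ones follow from the Chebyshev and Cauchy--Schwarz inequalities.

\subsubsection*{Reduction to split counts}

Let $J$ and $J'$ be the count vectors at depth $l$ of two independent trees. Their conditional law given $X$ does not depend on $X$. Put $\bar\mu(X)=\E_\Theta a$. The coordinates of $X$ are independent and dyadic intervals are nested, so, as computed by MFL,
\begin{gather*}
\E(\mu(X)-a)^2=\frac1{12}\sum_{j\le s}\beta_j^2\,\E4^{-J_j},\qquad
\|\mu-\bar\mu\|^2=\frac1{12}\sum_{j\le s}\beta_j^2\,\E4^{-\max(J_j,J_j')},\\
p_0/(pp')=2^{K},\qquad K=\sum_{j\le d}\min(J_j,J_j').
\end{gather*}
Every leaf has $\delta=(1-2^{-l})^n$, so $b_\infty=\|(1-\delta)(\mu-\bar\mu)+\delta\mu\|^2$. The cross term is nonnegative, since $\langle\mu,\mu-\bar\mu\rangle=\E(\mu(X)-a)^2$.

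If $2^l>n$, then $\delta\ge1/4$ and $\MSE_1\ge\MSE_\infty\ge\|\mu\|^2/16$. If $2^l\le n$, then $\delta\le\min\{e^{-1},2^l/n\}$. Using $b_1=\E(\mu(X)-a)^2+\delta^2\E a^2$ and \eqref{eq:equiv}, we obtain
\[
\MSE_1\asymp\sum_{j\le s}\E4^{-J_j}+\frac{2^l}n,\qquad
\MSE_\infty\asymp\sum_{j\le s}\E4^{-\max(J_j,J_j')}+\frac{\E2^K}{n}+\delta^2 .
\]

\subsubsection*{The approximation terms}

Let $m_l=\min_{j\le s}J_j$, and define $m_l'$ likewise. The first sum has order $\E4^{-m_l}$. For the second, note that
\[
\E4^{-\max(J_j,J_j')}=\tfrac34\sum_{t\ge0}4^{-t}\,\P(J_j\le t)^2,\qquad \sum_{j\le s}\P(J_j\le t)^2\asymp\P(m_l\le t)^2 .
\]
So the second sum has order $\E4^{-\max(m_l,m_l')}$.

For the lower bounds, fix $r\in\{1,s\}$. Let $T\sim\Bin(l,1-q_r)$ count the steps at which $\Xi$ meets $[r]$. Then $m_l\le T/r$, and \eqref{eq:tilt} gives
\[
\E4^{-m_l}\ge\lambda_r(4)^l,\qquad
\E4^{-\max(m_l,m_l')}\ge\sum_t4^{-t/r}\,\P(T=t)^2\asymp\frac{\lambda_r(2)^{2l}}{\sqrt{1+lq_r}} .
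\]

For the upper bounds, Lemma \ref{lem:min} gives $\E4^{-m_l}\lesssim\lambda_\tr^l$. With $f(t)=2^{-t}\P(m_l=t)$, it also gives
\[
\E4^{-\max(m_l,m_l')}=\sum_{t,t'}f(t)f(t')2^{-|t-t'|}\le3\max_tf(t)\sum_tf(t)\lesssim\frac{\lambda_\rf^l}{\sqrt{1+lq_*}} .
\]
For critical parameters use the first assertion of that lemma and $\max f\le\sum f$.

\subsubsection*{The variance term in regime (I)}

Both count vectors sum to $l$, so $2^K=2^l2^{-|J-J'|_1/2}$. The $d-s$ noise counts and the informative total form a multinomial vector, with probability $q_s/(d-s)$ for each noise coordinate. By Stirling's formula its largest atom is $O((1+lq_s)^{-(d-s)/2})$; this is trivial if $q_s=0$. Summing over the possible differences of the noise counts gives $\E2^K\lesssim\Gamma_l$.

Conversely, consider the count vectors whose noise entries lie within $C\sqrt{lq_s}$ of their means and whose informative entries differ by at most $C$. For large $C$, this set $\mathcal G$ has probability at least $1/2$, by Chebyshev's inequality and Lemma \ref{lem:balance}. The noise entries determine the informative total, so $|\mathcal G|\lesssim(1+lq_s)^{(d-s)/2}$. Hence
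\[
\E2^K\ge2^l\,\P(J=J')\ge2^l/(4|\mathcal G|)\gtrsim\Gamma_l .
\]

\subsubsection*{The variance term in regime (II)}

Let $T,T'\sim\Bin(l,1-q_s)$ be the informative totals. Condition on $J$ and $T'$. The noise splits of the second tree are then independent and uniform on $d-s$ coordinates, of which the first tree has used at most $l$. Thus $\sum_{j>s}\min(J_j,J_j')$ is stochastically dominated by $\Bin(l,l/(d-s))$, and
\[
\E2^K\le e^{l^2/(d-s)}\,\E2^{\min(T,T')}\lesssim\E\big[2^{T/2}2^{T'/2}2^{-|T-T'|/2}\big]\lesssim\kappa^ll^{-1/2}.
\]
The last step is \eqref{eq:tilt} with $z=\sqrt2$.

Conversely, given $T=t$, Lemma \ref{lem:balance} places the informative counts in a set of bounded size with probability at least $3/4$. Given $T=T'=t$, the informative counts of the two trees therefore coincide with probability bounded below. So
\[
\E2^K\gtrsim\sum_t2^t\,\P(T=t)^2\asymp\kappa^ll^{-1/2},
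\]
which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:rates}}

Consider $\rho^ll^{-u}+\chi^ll^{-v}/n$, where $\rho<1<\chi$, $\chi/\rho>2$ and $u,v\ge0$. The two terms are comparable at some $l_0\sim\log n/\log(\chi/\rho)$. The first is at least as large for $l\le l_0$. Up to a constant, the second is at least as large for $l\ge l_0$.

Put $\alpha=\log(1/\rho)/\log(\chi/\rho)$, so that $\rho^{1-\alpha}\chi^\alpha=1$. Taking the geometric mean of the two terms at $l_0$, with weights $1-\alpha$ and $\alpha$, shows that the minimum has order
\[
n^{-\alpha}(\log n)^{-u(1-\alpha)-v\alpha}.
\]
Also $2^{l_0}\le n^{1-c}$ for some $c>0$, so $l_0$ is admissible and the empty-leaf term is negligible there. This gives the rate of the tree and the first two rows.

Next, if $q_s>0$ then $0<q_r<1$ for all $r\le s$. The strict Jensen inequality gives $\lambda_r(2)^2<\lambda_r(4)$, so $\lambda_\rf<\lambda_\tr$. It also gives $\lambda_\rf>2^{-2(1-q_s)/s}$ and $\kappa>2^{1-q_s}$. Since $\kappa<2$, in all three rows
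\[
\frac{\log(1/\lambda_\rf)}{\log(2/\lambda_\rf)}\le\alpha_\rf\le\frac{\log(1/\lambda_\rf)}{\log(\kappa/\lambda_\rf)} .
\]
These facts prove \eqref{eq:order}.

In the third row, $\kappa^l/n\le\lambda_\rf^l$ for $l\le\log_2n$. Hence $\MSE_\infty\asymp2^{-\alpha_\rf l}l^{-1/2}+\delta^2$. The largest $l$ with $2^l\le n/\log n$ has $\delta^2\le n^{-2}$ and attains the stated rate. For the lower bound fix $C>4/\alpha_\rf$. If $2^l\le Cn/\log n$, the first term is at least a multiple of the stated rate. Otherwise $\delta^2\ge\exp(-4n2^{-l})\ge n^{-4/C}$, which is larger.

For critical parameters the extra factor $e^{o(l)}$ is $n^{o(1)}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Condition on $X$ and the partitions. Apply Theorem \ref{thm:local} with $\Lambda$ the empirical distribution of the $B$ leaves containing $X$. For $B=\infty$, take the conditional law of $P_X(\Theta)$ given $X$. Averaging turns $\E_\Lambda$ into $\E_B$, which proves (a) and (b).

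For (c), part (a) gives $\MSE_B-L_B-\mathcal R_2=b_B+V_1-L_B$. The integrands of $b_B$ and of the first term of $L_B$ differ by at most $2M^2(\delta+\delta')$. Next, $|Q|\le4M^2p_0$, $|U|\le2Mp$ and $|D|\le p$. Since $np\phi\le1$ and $np(1-p)^{n-1}\le1$, the terms of $nG_1$ satisfy
\begin{gather*}
\Big|n\phi\phi'Q-\frac Q{npp'}\Big|\le4M^2\Big(\frac\delta{np}+\frac{\delta'}{np'}\Big),\\
n|\phi\psi_1'U|\le2M^2(1-p')^{n-1},\qquad n|\psi_1\psi_1'D|\le M^2(1-p')^{n-1}.
\end{gather*}
The term with $U'$ is symmetric to the term with $U$. The total in expectation is at most $9M^2\E(1-p)^{n-1}+8M^2\E[\delta/(np)]$. \qed

\subsection{Proof of Theorem \ref{thm:cons}}

Put $h(X,\Theta)=\mu(X)-(1-\delta)a$. Then $b_1=\E h^2$ and $b_\infty=\|\E_\Theta h\|^2\le b_1$, and $b_B$ is a convex combination of the two. For fixed $\Theta$, the function $\mu-a$ is orthogonal to all functions that are constant on cells. Hence
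\[
b_1=\E(\mu(X)-a)^2+\E(a^2\delta^2)\le\tau_n=\E[\mu(X)h]=\langle\mu,\E_\Theta h\rangle\le\|\mu\|\sqrt{b_\infty}.
\]
This is \eqref{eq:square}. As $\|\mu\|\le M$, it shows that $b_B\to0$ if and only if $\tau_n\to0$. The criterion now follows from \eqref{eq:equiv}.

It remains to show that $\tau_n\to0$ implies $\Omega_1\to0$ under either additional hypothesis. On $\{np\le C\}$ we have $\delta\ge(1-C/n)^n$ for $n>C$. So $\E\delta\to0$ forces $np\to\infty$ in probability, and then $\Omega_1\le\E\phi\to0$ for every $B$.

Under the second hypothesis, $\E[\mu(X)^2\delta]\le2\tau_n$ gives
\[
\E\delta\le\P(|\mu(X)|\le u)+2\tau_n/u^2\qquad\text{for all }u>0 .
\]
So $\tau_n\to0$ implies $\E\delta\to0$, and the previous case applies. \qed

\section{Key lemmas on the split counts}\label{sec:lemmas}

Call $y_j(t)=J_{tj}-\log_2|\beta_j|$, $j\le s$, the \emph{loads}. A step is \emph{informative} if $\Xi$ meets $[s]$, and it then adds one to a smallest load in $\Xi\cap[s]$. Let $y_{(1)}\le\dots\le y_{(s)}$ be the ordered loads, and put $\mathrm{sp}(y)=y_{(s)}-y_{(1)}$.

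Let $\mathcal F_t$ be the history of the first $t$ steps, and let $T_t\sim\Bin(t,1-q_s)$ count the informative ones. The smallest count $m_t=\min_{j\le s}J_{tj}$ differs from $y_{(1)}(t)$ by at most a constant.

\subsection{Only two groups of coordinates matter}

\begin{lemma}\label{lem:end}
For $\theta>1$ and $1<r<s$, we have $\lambda_r(\theta)<\lambda(\theta)$.
\end{lemma}

\begin{proof}
We have $1-\lambda_r=(1-q_r)(1-\theta^{-1/r})$. We extend this to real $r>0$ and show that its logarithm is strictly concave in $\log r$. Its minimum over $[1,s]$ is then attained only at endpoints.

The derivative of $\log(1-\theta^{-1/r})$ in $\log r$ is $-z/(e^z-1)$ with $z=(\log\theta)/r$. It is strictly decreasing in $r$.

In regime (II), the derivative of $\log(1-q_r)$ in $\log r$ is $z/(e^z-1)$ with $z=-r\log(1-\gamma)$. It is also decreasing.

In regime (I), put $q_r=\prod_{i=0}^{k-1}(1-r/(d-i))_+$. The derivative is zero for $r>d-k+1$. For $r<d-k+1$ it equals
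\[
\frac{\sum_io_i}{\prod_i(1+o_i)-1}>0,\qquad o_i=\frac{r}{d-i-r}.
\]
Each $o_i$ increases with $r$. The partial derivative of the ratio in $o_i$ has the sign of $(1-\Sigma)\prod_{j\ne i}(1+o_j)-1$, where $\Sigma=\sum_{j\ne i}o_j$. This is at most $(1-\Sigma)_+e^\Sigma-1\le0$.
\end{proof}

\subsection{A smoothed minimum}

Let $\mathcal S$ be the probability simplex in $\mathbb R^s$, $s\ge2$, and let $\mathcal S'=\{v\in\mathcal S:\max_jv_j\le1/2\}$. For $\mathcal V\in\{\mathcal S,\mathcal S'\}$ and $H\ge1$ define
\[
w(y)=\min_{v\in\mathcal V}\big\{\langle v,y\rangle+H|v|_2^2/2\big\}.
\]
Order the coordinates so that the unique minimizer satisfies $v_{[1]}\ge\dots\ge v_{[s]}$. Put $v_{[s+1]}=0$ and $\pi_r=r(v_{[r]}-v_{[r+1]})$. The $\pi_r$ are nonnegative and sum to one. Let $\chi_r$ indicate that $\Xi$ meets the first $r$ coordinates in this order, so that $\E\chi_r=1-q_r$.

\begin{lemma}\label{lem:pot}
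If one step takes $y$ to $y^+$, then $0\le w(y^+)-w(y)\le1$, and for $\theta>1$
\begin{equation}\label{eq:drift}
w(y^+)-w(y)\ge\sum_r\pi_r\frac{\chi_r}{r}-\frac1{2H},\qquad
\E\,\theta^{-w(y^+)}\le\theta^{1/(2H)}\Big(\sum_r\pi_r\lambda_r(\theta)\Big)\theta^{-w(y)}.
\end{equation}
For $\mathcal V=\mathcal S$, we have $y_{(1)}\le w\le y_{(1)}+H/2$, and $\pi_s=0$ if $\mathrm{sp}(y)>H$. For $\mathcal V=\mathcal S'$, we have $y_{(1)}\le w\le y_{(2)}+H/4$ and $\pi_1\le1/2$.
\end{lemma}

\begin{proof}
The first claim holds because $\mathcal V\subset[0,1]^s$. If $y_i\le y_j$ then $v_i\ge v_j$, since otherwise exchanging $v_i$ and $v_j$ would give a second minimizer. At an informative step the chosen coordinate $j$ therefore satisfies
\[
v_j=\max_{i\in\Xi\cap[s]}v_i=\sum_r\pi_r\chi_r/r .
\]
By strong convexity, every $u\in\mathcal V$ satisfies
\[
\langle u,y^+\rangle+H|u|_2^2/2\ge w(y)+H|u-v|_2^2/2+u_j\ge w(y)+v_j-1/(2H).
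\]
This proves the first inequality in \eqref{eq:drift}, which is trivial at other steps. The second follows from Jensen's inequality with weights $\pi_r$.

The bounds on $w$ follow from $\langle v,y\rangle\ge y_{(1)}$ and from testing the uniform vector on the smallest one or two loads. If $\mathcal V=\mathcal S$ and $\pi_s>0$, then all $v_j$ are positive. By the Lagrange condition $y_j+Hv_j$ does not depend on $j$, so $\mathrm{sp}(y)\le H$. Finally, $\pi_1\le v_{[1]}\le1/2$ on $\mathcal S'$.
\end{proof}

\subsection{Balance of the informative counts}

\begin{lemma}\label{lem:balance}
There is a constant $C$ such that $\P(\mathrm{sp}(y(l))\le C\mid T_l)\ge3/4$ for all $l$.
\end{lemma}

\begin{proof}
We may assume $s\ge2$. We use a drift argument in the manner of \cite{Haj}. Given $T_l=t$, the vector $y(l)$ results from $t$ steps with independent sets $\Xi$, each conditioned to meet $[s]$.

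Take $\mathcal V=\mathcal S$ and $g(y)=s^{-1}\sum_jy_j-w(y)+H/2$. By Lemma \ref{lem:pot}, $\mathrm{sp}(y)/s\le g(y)\le\mathrm{sp}(y)+H/2$, and $g$ changes by at most one in each step. If $\mathrm{sp}(y)>H$, its expected change in a conditioned step is at most
\[
\frac1s-\min_{r<s}\frac{1-q_r}{r(1-q_s)}+\frac1{2H}.
\]
The differences $q_{i-1}-q_i$ equal $\binom{d-i}{k-1}/\binom dk$, with limit $\gamma(1-\gamma)^{i-1}$ in regime (II). They are nonincreasing, and the first exceeds the second because $k\ge2$. Their running averages $(1-q_r)/r$ are therefore strictly decreasing. For large $H$ the expected change is thus at most $-c$, for some $c\in(0,1)$.

Since $e^z\le1+z+z^2$ for $|z|\le1$, from every state
\[
\E\,e^{cg(y^+)/2}\le(1-c^2/4)\,e^{cg(y)/2}+e^{c(3H/2+1)/2}.
\]
Hence $\E e^{cg/2}$ is bounded uniformly in $t$, and Markov's inequality completes the proof.
\end{proof}

\subsection{The smallest count}

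\begin{lemma}\label{lem:min}
Let $\theta\in\{2,4\}$ and $\lambda=\lambda(\theta)$. Then $\E\theta^{-m_l}\le\lambda^le^{o(l)}$. For noncritical parameters, let $r\in\{1,s\}$ satisfy $\lambda_r(\theta)=\lambda$, and put $h_l=(1+lq_r)^{-1/2}$. Then
\[
\E\theta^{-m_l}\lesssim\lambda^l,\qquad \max_t\theta^{-t}\,\P(m_l=t)\lesssim\lambda^lh_l .
\]
\end{lemma}

\begin{proof}
For $s=1$ this is \eqref{eq:tilt}, so let $s\ge2$. Lemmas \ref{lem:end} and \ref{lem:pot} with $\mathcal V=\mathcal S$ give $\E\theta^{-m_l}\le C_H(\theta^{1/(2H)}\lambda)^l$ for every $H$. This is the first assertion.

For the rest we choose a set $\mathcal C$ of states containing $y(0)$. Let $E_u$ be the event that $u$ is the last time in $\{0,\dots,l\}$ with $y(u)\in\mathcal C$. We will use
\begin{equation}\label{eq:h}
h_u\le h_l\sqrt{1+l-u}\qquad(0\le u\le l).
\end{equation}

\emph{Case $r=s$.} Take $\mathcal V=\mathcal S$ and $\mathcal C=\{\mathrm{sp}(y)\le H\}$. By Lemma \ref{lem:end}, we can fix $H$ so large that $y(0)\in\mathcal C$ and
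\[
\rho:=\theta^{1/(2H)}\max_{i<s}\lambda_i(\theta)<\lambda .
\]
By Lemma \ref{lem:pot}, a step from outside $\mathcal C$ multiplies the conditional mean of $\theta^{-w}$ by at most $\rho$, and no step increases $\theta^{-w}$. Since $\theta^{-w(y(i))}\asymp\theta^{-m_i}$,
\[
\E\big[\theta^{-m_l};\ y(i)\notin\mathcal C\text{ for all }u<i\le l\ \big|\ \mathcal F_u\big]\lesssim\rho^{l-u}\theta^{-m_u}.
\]
If $y(u)\in\mathcal C$, then $m_u=T_u/s+O(1)$. Hence $\E[\theta^{-m_l};E_u]\lesssim\rho^{l-u}\lambda^u$.

Moreover $0\le m_l-m_u\le l-u$. On $E_u\cap\{m_l=t\}$, the variable $T_u$ therefore lies in a deterministic interval of length $O(1+l-u)$. By \eqref{eq:tilt},
\[
\E[\theta^{-m_l};\,E_u,\ m_l=t]\lesssim\rho^{l-u}\lambda^u(1+l-u)h_u .
\]
Summing over $u$, with \eqref{eq:h} and $\rho<\lambda$, proves both bounds.

\emph{Case $r=1$.} Take $\mathcal V=\mathcal S'$ and $\mathcal C=\{y_{(2)}-y_{(1)}\le H\}$. By Lemma \ref{lem:end}, we can fix $H\ge1$ so large that $y(0)\in\mathcal C$ and
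\[
\rho:=\theta^{1/(2H)}\big\{\lambda+\max_{2\le i\le s}\lambda_i(\theta)\big\}/2<\lambda .
\]
Since $\pi_1\le1/2$, Lemma \ref{lem:pot} gives $\E\theta^{-w(y(u))}\lesssim\rho^u$. On $\mathcal C$ we have $w\le y_{(1)}+5H/4$. Thus
\[
\E[\theta^{-m_u};\ y(u)\in\mathcal C]\lesssim\rho^u .
\]

Let $u<l$, and let $j$ be the first coordinate of smallest load at time $u+1$. On $E_u$, the gap between the two smallest loads exceeds one at all times $u+1,\dots,l$. So $j$ remains the unique smallest coordinate, and it is split exactly when it belongs to $\Xi$.

Let $T$ count the steps among $u+2,\dots,l$ with $j\in\Xi$. Given $\mathcal F_{u+1}$, it has law $\Bin(l-u-1,1-q_1)$. On $E_u$ we have $m_l=J_{u+1,j}+T+O(1)$ and $J_{u+1,j}\ge m_u$. The event $m_l=t$ then confines $T$ to an $\mathcal F_{u+1}$-measurable interval of bounded length. By \eqref{eq:tilt},
\[
\E[\theta^{-m_l};E_u]\lesssim\rho^u\lambda^{l-u},\qquad
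\E[\theta^{-m_l};\,E_u,\ m_l=t]\lesssim\rho^u\lambda^{l-u}h_{l-u}.
\]
These bounds also hold for $u=l$. Summing over $u$ with \eqref{eq:h} completes the proof.
\end{proof}

\end{document}
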